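# Stratum-wise ridge regression through a reflection argument.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 2 of Helland's *Approaching regression methods through symmetry arguments* describes the maximum of the multinormal likelihood on an orbit of the rotation group. It asserts that the optimal rotation aligns the population and sample covariance matrices, and that the regression vector is then a ridge estimate in each eigenspace. The theorem cannot be proved as stated: the alignment fails in a two-dimensional example, and in general with probability one. We show that the ridge formula survives without alignment, provided it refers to the fitted eigenspaces. The proof consists of one matrix expansion and one elementary lemma. It covers all data, singular or not, on every orbit with a repeated eigenvalue or a vanishing regression component. On the remaining orbits a sign can go wrong, and we locate the exception.

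KEY WORDS: Finsler's Lemma; Orbit; Reflection; Ridge Regression; Rotation; Stratum.

## 1 Introduction.

Helland (preprint) relates several methods for collinear regression by maximizing the likelihood along the orbits of the rotation group. His main result, Theorem 2, gives both a maximizing rotation and the resulting regression vector. The argument in his Appendix 2 is the only one known to us. It diagonalizes two matrices, optimizes one term of the criterion by a rearrangement, solves a Lagrange problem in each eigenspace, reconsiders the ordering of the eigenvalues, and finally treats singular data.

That argument optimizes the second term of the criterion only among rotations of the form suggested by the first term. This restriction changes the answer, so the theorem at its stated strength is false. What we prove is a corrected theorem which keeps the formula for the regression vector. Comparing the optimum with its mirror images gives the ridge constant directly as an eigenvalue. No rearrangement, search over orderings or separate singular case is needed.

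The tools are classical. The first order condition is that of Penrose regression; see Birtea, Caşu and Comănescu (2018, Theorem 4.2). Comparison with reflected points is familiar from quadratic minimization on a sphere (Forsythe and Golub, 1965; Moré and Sorensen, 1983). Our lemma combines the lemma of Finsler (1937), surveyed by Pólik and Terlaky (2007), with a version of the fact that semidefinite pencils have real eigenvalues (Liang, Li and Bai, 2013). The device of rotating a pair of vectors is as in Sturm and Zhang (2003). Everything needed from these sources is proved below.

## 2 The model and the criterion on an orbit.

Let $\Sigma=\sum_{k=1}^q\lambda_kP_k$ be the covariance matrix of the $p$ regressors, with $\lambda_1>\dots>\lambda_q>0$. The ranges of the eigenprojections $P_k$ are called *strata*. Let $\beta$ be the regression vector, $\gamma_k=\|P_k\beta\|$, and let $\sigma^2>0$ be the residual variance. Write $S$ for the sample covariance matrix of the regressors and $s$ for their sample covariance with the response.

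Maximizing the likelihood on the orbit of $(\Sigma,\beta)$ means minimizing

$$
f(Q)=\operatorname{tr}(Q'\Sigma^{-1}QS)+\sigma^{-2}h(Q'\beta),\qquad h(a)=a'Sa-2a's, \tag{1}
$$

over the rotation group $SO(p)$. For a minimizer $Q_0$ put

$$
\hat\Sigma=Q_0'\Sigma Q_0,\qquad \hat P_k=Q_0'P_kQ_0,\qquad b=Q_0'\beta,\qquad b_k=\hat P_kb .
$$

Thus $b$ is the estimate of the regression vector, and $\|b_k\|=\gamma_k$. Call $Q$ *aligned* if $Q'\Sigma Q$ commutes with $S$, that is, if each rotated stratum is spanned by eigenvectors of $S$, taken in any order. With the transposition conventions of its proof, Helland's Theorem 2 makes two assertions.

**(A)** The minimizer $Q_0$ can be taken to be aligned.

**(B)** We have $b_k=0$ if $\gamma_k=0$, and otherwise

$$
b_k=\hat P_k(S+\nu_kI)^{-1}s, \tag{2}
$$

where $\nu_k$ solves

$$
\|\hat P_k(S+\nu_kI)^{-1}s\|^2=\gamma_k^2. \tag{3}
$$

Helland writes $P_k$ for the projection both before and after rotation. His proof uses the rotated one in (2) and (3), as we do.

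## 3 Failure of alignment; mirror symmetry of orbits.

**Example 1.**

Take $\sigma^2=1$ and

$$
\Sigma=\operatorname{diag}(1,\tfrac12),\quad \beta=(1,0)',\quad S=\operatorname{diag}(2,1),\quad s=(\tfrac35,\tfrac45)'.
$$

Since $\Sigma^{-1}+\beta\beta'=2I$, we have $f(Q)=6-2s'Q'\beta$. The minimum is $4$, attained only when $Q'\beta=s$. If $Q$ is aligned, then $Q'\beta$ lies on a coordinate axis, so $f(Q)\ge 22/5$.

Hence (A) is false. The example also refutes (B) if the projections there are read as the unrotated $P_k$ or as eigenprojections of $S$, since either reading puts $b$ on a coordinate axis.

To prove (B) we shall use reflections, and these are available on most orbits of statistical interest. Suppose that $q<p$, or that some $\gamma_j=0$. Then $\Sigma$ has a unit eigenvector $w$ orthogonal to $\beta$. The reflection $J=I-2ww'$ fixes $\Sigma$ and $\beta$, so $f(JQ)=f(Q)$. Consequently every minimizer over $SO(p)$ is also a minimizer over the full orthogonal group $O(p)$. These two cases are the two model reductions that Helland proposes: few strata, and strata without a regression component.

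## 4 The ridge formula on orbits.

**Theorem 1.**

*Let $S$ be any symmetric matrix and $s$ any vector. Let $Q_0$ minimize $f$ over $SO(p)$, and let $\gamma_k>0$. Assume one of the following.*

*(a) $Q_0$ also minimizes $f$ over $O(p)$. This is automatic if $q<p$ or if some $\gamma_j=0$.*

*(b) $q=p$, $k\neq p/2+1$, and no eigenvector of $S$ is orthogonal to $b_k$.*

*Then there are a real number $\nu_k$ and a vector $r$, depending on $k$, such that*

$$
(S+\nu_kI)\,r=s,\qquad b_k=\hat P_k\,r. \tag{4}
$$

See Appendix 1 for the proof. When $\gamma_k=0$ we have $b_k=0$ by definition. Formula (B) now follows, together with a rule for choosing among the roots of (3).

**Corollary 1.**

*Assume (a), and assume that no eigenvector of $S$ is orthogonal to $s$. Then (B) holds. Each equation (3) has finitely many roots, and among the vectors*

$$
\sum_{k:\,\gamma_k>0}\hat P_k(S+\nu_kI)^{-1}s
$$

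*formed from these roots, $b$ attains the least value of $h$.*

**Proof.**

By (4), a null vector of $S+\nu_kI$ would be orthogonal to $s$. So this matrix is invertible, which gives (2), and taking norms gives (3). The left side of (3) is a rational function of $\nu_k$ vanishing at infinity, so the roots are finite in number. Each listed vector has stratum norms $\gamma_k$. It therefore arises from $b$ by an orthogonal transformation within the fitted strata, which leaves the first term of (1) unchanged. The last claim now follows from (a). ∎

For nonsingular multinormal data with sample size $n>p$, the condition on $s$ holds with probability one. Indeed, $S$ then has distinct positive eigenvalues almost surely, and $s$ has a density given the regressors.

Two examples show why the theorem takes this form. First, the linear equation in (4) cannot always be replaced by an inverse.

**Example 2.**

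Let $\Sigma=I$, $\|\beta\|=2$, $S=\operatorname{diag}(1,0)$ and $s=(1,0)'$. Minimizing $h$ on the circle of radius $2$ gives $b=(1,\pm\sqrt3)'$. This satisfies (4) with $\nu_1=0$, whereas $(S+\nu I)^{-1}s$ always has second coordinate zero.

Secondly, if (a) fails, all strata are lines, and any root of (3) gives (2) up to sign. In the stratum excluded in (b), the right sign may be unattainable.

**Example 3.**

Take $\sigma^2=1$ and

$$
\Sigma=\operatorname{diag}(1,\tfrac12),\quad \beta=(1,1)',\quad S=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad s=(3,2)'.
$$

If $Q'$ is the rotation through the angle $t$, then

$$
f(Q)=2+(1-\cos t)(6-4\cos t+2\sin t).
$$

The last factor is at least $6-\sqrt{20}>0$, so $Q_0=I$ is the only minimizer in $SO(2)$. For $k=2$, (4) requires $r=(\rho,1)'$ with $\rho(2+\nu_2)=2$ and $\rho+(2+\nu_2)=2$. No two real numbers have both sum and product equal to $2$.

## 5 Aligned solutions; relation to ridge and principal component regression.

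Helland's calculation within strata does solve a restricted problem. Fix rotated strata that are invariant under $S$. The first term of (1) is then constant, and $h$ is a sum over strata. Let $\Pi$ project on one of them, and let $a$ and $c$ be vectors of equal length in it, with $(S+\nu I)c=\Pi s$. Completing the square gives

$$
h(a)-h(c)=(a-c)'(S+\nu I)(a-c). \tag{5}
$$

So $c$ is optimal within the stratum when $S+\nu I$ is nonnegative definite there. However, one can almost always do better by tilting the strata.

**Proposition 1.**

*Let $\beta\ne0$.*

*(i) If a minimizer $Q_0$ is aligned, then $(S+\nu I)b=s$ for a single real number $\nu$.*

*(ii) Fix an orbit with $q\ge2$. For nonsingular multinormal data with $n>p$, the probability that some minimizer is aligned is zero.*

This is proved in Appendix 2.

Thus an aligned optimum is always an ordinary ridge solution, with one constant for all strata. Principal component regression, in particular, comes from an aligned optimum only if $s$ has no component in the discarded strata. In general, different ridge constants in different strata go together with fitted strata that are not sample eigenspaces.

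## 6 Final remarks.

Theorem 1 falls short of Helland's statement in three ways. It does not assert alignment, it allows a singular ridge equation, and it needs the conditions in (b) when a reflection improves on every rotation. Examples 1–3 show that the original statement fails in each of these respects. We have not determined whether the eigenvector condition in (b) can be dropped.

Without (A), formula (2) describes the optimum but does not compute it, because $\hat P_k$ depends on $Q_0$. An easy general replacement for (A) should not be expected. The function $\sigma^2f$ is a quadratic trace form plus a linear term of rank one, and Chen and Xia (2026) have shown that minimizing such functions over $O(p)$ is NP-hard.

All comparisons above are with the preprint. We have not examined the later article Helland (2001) on the same subject.

## References.

Birtea, P., Caşu, I. and Comănescu, D. (2018). Second order optimality on orthogonal Stiefel manifolds. arXiv:1802.05469.

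Chen, Y. and Xia, Y. (2026). A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

Finsler, P. (1937). Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.* **9**, 188–192.

Forsythe, G. E. and Golub, G. H. (1965). On the stationary values of a second-degree polynomial on the unit sphere. *J. Soc. Indust. Appl. Math.* **13**, 1050–1068.

Helland, I. S. (preprint). Approaching regression methods through symmetry arguments. Department of Mathematics, University of Oslo.

Helland, I. S. (2001). Reduction of regression models under symmetry. *Contemp. Math.* **287**, 139–153.

Liang, X., Li, R.-C. and Bai, Z. (2013). Trace minimization principles for positive semi-definite pencils. *Linear Algebra Appl.* **438**, 3085–3106.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Statist. Comput.* **4**, 553–572.

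Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review* **49**, 371–418.

Sturm, J. F. and Zhang, S. (2003). On cones of nonnegative quadratic functions. *Math. Oper. Res.* **28**, 246–267.

## Appendix 1: Proof of Theorem 1.

Put

$$
e=b_k/\gamma_k^2,\qquad C=\sigma^2(\hat\Sigma^{-1}-\lambda_k^{-1}I)+bb',\qquad T=S-se'.
$$

Then $Ce=b$, $e'Ce=1$ and $\hat P_kC=b_kb'=b_ke'C$.

It suffices to find a real eigenvector $r$ of $T$ in the range of $C$ with $e'r=1$. Indeed, $Tr=-\nu_kr$ then reads $(S+\nu_kI)r=s$, and $\hat P_kr=b_ke'r=b_k$.

Let $H=TC=SC-sb'$. For orthogonal $R$, the quantity $\sigma^2f(Q_0R)$ differs by a constant from $\operatorname{tr}(R'CRS)-2b'Rs$. Writing $R=I+D$, we get

$$
\sigma^2\{f(Q_0R)-f(Q_0)\}=2\operatorname{tr}(DH)+\operatorname{tr}(D'CDS). \tag{6}
$$

Take $R=\exp(tK)$ with $K$ skew-symmetric. The derivative at $t=0$ must vanish, so $\operatorname{tr}(KH)=0$ for all such $K$. Hence $H$ is symmetric.

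Under (a) we may also take $R=I-2vv'$ with $\|v\|=1$. Then (6) gives

$$
v'Hv\le (v'Cv)(v'Sv).
$$

The following lemma therefore completes the proof in case (a).

**Lemma 1.**

*Let $C$ and $H=TC$ be real symmetric matrices such that $v'Hv\le0$ whenever $v'Cv=0$. If $e'Ce=1$, then $T$ has a real eigenvector $r$ in the range of $C$ with $e'r=1$.*

**Proof.**

We first find $\mu$ such that $N=\mu C-H$ is nonnegative definite. If $C$ is nonnegative definite, any large $\mu$ will do, since $H$ annihilates the null space of $C$. Otherwise take any $u,w$ with $u'Cu=1$ and $w'Cw=-1$, and consider the pair

$$
u\cos t+w\sin t,\qquad -u\sin t+w\cos t .
$$

The sum of a quadratic form over this pair does not depend on $t$. By continuity, the form of $C$ vanishes on the first vector for some $t\in(0,\pi/2)$, and then also on the second. Hence $u'Hu+w'Hw\le0$. Any $\mu$ with $\sup_u u'Hu\le\mu\le\inf_w(-w'Hw)$ now works.

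We have $N=(\mu I-T)C=C(\mu I-T')$. It is enough to obtain $e'r\ne0$, since $r$ can be rescaled.

If $Ce$ is not in the range of $N$, there is a $z$ with $Nz=0$ and $e'Cz\ne0$. Take $r=Cz$, which satisfies $Tr=\mu r$.

If $Ce$ is in the range of $N$, note that $TN=\mu H-TCT'$ is symmetric, so $TN=NT'$. Thus $T$ maps the range of $N$ into itself, and is self-adjoint there for the inner product $\langle Nu,Nw\rangle=u'Nw$. This range, which lies in that of $C$, therefore has a basis of real eigenvectors of $T$. It contains $Ce$, and $e'Ce=1$, so some basis vector $r$ has $e'r\ne0$. ∎

In case (b), use coordinates $z_j$ along the fitted strata. Then

$$
z'Cz=\sum_{j\ne k}\sigma^2(\lambda_j^{-1}-\lambda_k^{-1})z_j^2+(b'z)^2 .
$$

The $p$ linear forms squared here are independent, because $b_k\neq0$. So $C$ has $k-1$ negative and $p-k+1$ positive eigenvalues, and these two numbers differ by assumption. Hence $H+\nu C$ has different signatures for large positive and large negative $\nu$, and $(H+\nu C)z=0$ for some real $\nu$ and some $z\ne0$.

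The vector $r=Cz$ is nonzero and satisfies $Tr=-\nu r$. If $e'r=0$, it would be an eigenvector of $S$ orthogonal to $b_k$, which is excluded. So $r$ can be scaled to have $e'r=1$. ∎

## Appendix 2: Proof of Proposition 1.

(i) Choose $k$ with $\gamma_k>0$. The matrix $H=SC-sb'$ of Appendix 1 is symmetric, and this was shown using rotations only. If $\hat\Sigma$ commutes with $S$, then $S(C-bb')$ is symmetric too. Hence so is the difference $(Sb-s)b'$. As $b\ne0$, this forces $Sb-s=-\nu b$ for some real $\nu$.

(ii) Condition on the regressors. Almost surely $S$ has distinct positive eigenvalues, and $s$ then has a nonsingular normal distribution. An aligned rotation distributes the $p$ eigendirections of $S$ among the strata, which can be done in finitely many ways. For each way, the constraints $\|b_k\|=\gamma_k$ confine $b$ to a product of spheres and points that does not depend on $s$ and has dimension at most $p-q$.

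By (i), an aligned minimizer can therefore exist only if $s$ lies in the image, under the smooth map $(\nu,b)\mapsto(S+\nu I)b$, of one of finitely many manifolds of dimension at most $p-q+1<p$. These images have Lebesgue measure zero in $\mathbb R^p$. ∎
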